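# Laplace Meets Bernstein: Exact Differential Equations for Smoothed Hopf–Lax Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the infimum in the Hopf–Lax formula by a Laplace integral gives a smooth approximation to the solution of a Hamilton–Jacobi equation. For a quadratic Hamiltonian, this approximation solves a viscous equation exactly. Tibshirani, Wu Fung, Heaton and Osher asked whether anything similar holds in general. We treat every finite convex Hamiltonian that is not affine on any line, with smooth initial data whose derivatives are bounded. We prove that the approximation satisfies a partial differential equation of finite order, the same for all data, if and only if the Hamiltonian is semialgebraic. The same criterion governs the approximation to the minimizer. An equation of order two exists only for quadratic and eikonal Hamiltonians, up to affine changes. An evolution equation of first order in time, even a nonlocal one, exists only for quadratic Hamiltonians. The last result rests on a characterization of Gaussians: a Gibbs family with superlinear energy is Gaussian if its Laplace transforms have no complex zeros for a set of temperatures of positive measure.

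## 1 Introduction

The Cole–Hopf transform identifies two ways of smoothing the Moreau envelope. One can add a small Laplacian to the Hamilton–Jacobi equation that the envelope solves, or one can replace the infimum that defines it by an integral. The second construction makes sense for other infimal convolutions too, and Tibshirani et al. (2024) use it to approximate Hamilton–Jacobi equations with general convex Hamiltonians. In their Section 2.2, they ask whether the first construction survives as well: is the integral formula always produced by some viscosity-like modification of the partial differential equation (PDE)?

The answer depends on an algebraic property of the Hamiltonian $H$. Under the assumptions of Section 1.1, we show the following.

- An exact local equation exists if and only if $H$ is semialgebraic. It is a singular perturbation of a polynomial equation that has the Hamilton–Jacobi equation as a factor, and the Cole–Hopf substitution linearizes it. For $H=\|\cdot\|_\beta^\beta/\beta$ with $\beta>1$, the criterion says that $\beta$ is rational.
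- Up to affine changes, exactly two Hamiltonians have an equation of order two: $\|\cdot\|_2^2/2$ and $\|\cdot\|_2$.
- Unless $H$ is quadratic, two Laplace approximations can agree everywhere in space at one time and have different time derivatives there. Thus no evolution equation of first order in time can describe them.

**Outline.** The rest of this section fixes the setting and discusses earlier work. Section 2 concerns local equations, Section 3 concerns complex zeros and evolution equations, and Section 4 gives examples. Proofs are in Appendix A.

### 1.1 Laplace's approximation

Throughout, $H:\mathbb R^d\to\mathbb R$ is convex and is not affine on any line. Its conjugate $L=H^*$ is then superlinear and is finite on a set with nonempty interior. (If $H$ were affine on a line, the integrals below would vanish.) We assume neither smoothness nor strict convexity, and $L$ may take the value $+\infty$.

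The Hopf–Lax solution of $\partial_tu+H(\nabla u)=0$ with initial data $f$ is
$$
u(x,t)=\inf_y\Big\{f(y)+tL\Big(\frac{x-y}{t}\Big)\Big\}.
$$
For $\delta>0$, define the kernel $k^\delta(z,t)=\exp(-tL(z/t)/\delta)$ and the operator
$$
S\rho(x,t)=\int k^\delta(x-y,t)\rho(y)\,dy=t^d\int\rho(x-tv)\,e^{-tL(v)/\delta}\,dv. \tag{1}
$$
The Laplace approximations to the value and to the minimizer are
$$
u^\delta=-\delta\log S\big[e^{-f/\delta}\big],\qquad y^\delta=\frac{S[y\,e^{-f/\delta}]}{S[e^{-f/\delta}]}. \tag{2}
$$
The second is formula (14) of Tibshirani et al. (2024). We leave the kernel unnormalized. Normalizing it adds a function of $t$ to $u^\delta$ and does not change $y^\delta$.

We take $f$ in the class $\mathcal F$ of smooth functions whose derivatives of each positive order are bounded. Let $\mathcal E$ be the class of smooth functions each of whose derivatives, including the function itself, grows at most exponentially. Superlinearity of $L$ permits differentiation under the last integral in (1). Hence $S\rho$ is smooth on $\mathbb R^d\times(0,\infty)$ for $\rho\in\mathcal E$, and $u^\delta,y^\delta$ are smooth for $f\in\mathcal F$.

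### 1.2 Equations and jets

To rule out equations, we use a broad definition of what an equation is. Let $J^{r,n}\phi(x,t)$ be the vector of derivatives $\partial_x^\alpha\partial_t^j\phi(x,t)$ with $|\alpha|+j\le r$ and $j\le n$.

**Definition.** We say that $u^\delta$ *satisfies a PDE of order $(r,n)$* if, for uncountably many $t>0$, there is a point $x$ at which the set $\{J^{r,n}u^\delta(x,t):f\in\mathcal F\}$ has empty interior. Order $r$ means order $(r,r)$. We use the same terms for each coordinate of $y^\delta$.

This covers every identity $F(x,t,J^{r,n}u^\delta)=0$ that holds for all $f\in\mathcal F$ on some open region of space-time, provided that $F(x,t,\cdot)$ does not vanish on an open set. The function $F$ may be nonlinear or discontinuous, and may depend on $\delta$.

A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use the basic properties of such sets from Bochnak et al. (1998).

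### 1.3 Related work

**Cole–Hopf formulas.** The quadratic case is due to Hopf (1950) and Cole (1951). Lax (1957) used integrals of the form (1) to approximate scalar conservation laws with general convex flux. Darbon and Langlois (2021) and Osher et al. (2023) connect the quadratic case to posterior means and proximal operators. Error bounds for the quadratic kernel are given by Di et al. (2026) and Morales et al. (2026). Molu et al. (2026) treat other Hamiltonians by iterating a Gaussian formula with a frozen coefficient. A related exactness question, for the saddlepoint approximation in one dimension, was settled by Daniels (1980) and Blæsild and Jensen (1985).

**Holonomic functions.** It is classical that integrals over semialgebraic sets satisfy linear differential equations. Our construction uses the dimension count of Bernstein (1972), with variables eliminated as in Zeilberger (1990); see Oaku (2013) for algorithms. We apply these tools to the epigraph of the Hopf–Lax cost to obtain an equation that does not depend on the data. We also prove the converse, for arbitrary nonlinear equations satisfied by either quantity in (2).

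**Zeros of Laplace transforms.** The theorem of Marcinkiewicz (1939) implies that a probability law whose Laplace transform is entire, zero-free and of finite order is Gaussian. The growth condition can be weakened (Linnik and Ostrovskii, 1977), but the Poisson law shows that it cannot be dropped. Theorem 4 replaces it with variation in temperature. The proof adapts the argument of Lelong (1942) on exceptional values and the normal family argument of Yang and Lee (1952). Ruelle (2010) also uses a range of temperatures, to prove a converse to the Lee–Yang circle theorem.

## 2 Local equations

### 2.1 Existence

Our main result determines when a local equation exists. Its proof is in Appendix A.2.

**Theorem 1.** *Let $H:\mathbb R^d\to\mathbb R$ be convex and not affine on any line. The following are equivalent.*

*(a) $H$ is semialgebraic.*

*(b) There are real polynomials $A_0,\dots,A_I$ in $(p,E)\in\mathbb R^d\times\mathbb R$, with $A_0\ne0$ and $A_0(p,H(p))\equiv0$, such that for all $\delta>0$ and $\rho\in\mathcal E$, the function $w=S\rho$ solves*
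$$
\sum_{i=0}^{I}\Big(\frac\delta t\Big)^iA_i(-\delta\nabla,\delta\partial_t)\,w=0\qquad\text{on }\mathbb R^d\times(0,\infty). \tag{3}
$$

*(c) For some $\delta>0$, $u^\delta$ satisfies a PDE of finite order.*

*(d) For some $\delta>0$, some coordinate of $y^\delta$ satisfies a PDE of finite order.*

*Moreover, under (a), if a nonzero polynomial of degree $q$ vanishes on the boundary of the epigraph of $L$, then (3) can be chosen of order at most $2(2q)^{d+1}$. If $u^\delta$ satisfies a PDE of order $(r,n)$, then a nonzero polynomial of total degree at most $r$, and of degree at most $n$ in $E$, vanishes on the graph of $H$.*

To interpret (3), substitute $w=e^{-u^\delta/\delta}$ and divide by $w$. This gives
$$
A_0(\nabla u^\delta,-\partial_tu^\delta)=\delta\,\mathcal V, \tag{4}
$$
where $\mathcal V$ is a polynomial in $\delta$, $1/t$ and finitely many derivatives of $u^\delta$. Since $E=H(p)$ is a root of $A_0(p,\cdot)$, the left side has $\partial_tu^\delta+H(\nabla u^\delta)$ as a factor. Every derivative of order two or more is multiplied by $\delta$. It is in this sense that (4) resembles a viscous equation. It need not be parabolic, and $A_0$ may have other roots.

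The equation also produces $y^\delta$. The numerator and denominator in (2) both solve (3). Equivalently, $y_i^\delta$ is the derivative of $u^\delta$ under the change of data $f\mapsto f+\epsilon y_i$, so it solves the linearization of (4).

### 2.2 Uniqueness

Next we show that an equation of the form (3) characterizes the approximation. Its coefficients are singular at $t=0$, so the initial condition is an asymptotic expansion. For $\rho=e^{-f/\delta}$ and $J\ge1$, put
$$
w_J(x,t)=\sum_{|\alpha|<J}\frac{\mu_\alpha(t)}{\alpha!}\,\partial^\alpha\rho(x),\qquad \mu_\alpha(t)=\int(-z)^\alpha k^\delta(z,t)\,dz.
$$
This depends on $f$ only through finitely many derivatives at $x$. The proof of the next theorem is in Appendix A.3.

**Theorem 2.** *Let $H$ be as in Theorem 1 and semialgebraic. Then (3) can be chosen so that, for each $\delta>0$ and after multiplication by a power of $t$, it reads*
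$$
c_n(\nabla)(t\partial_t)^nw+\sum_{j<n}c_j(t,\nabla)(t\partial_t)^jw=0, \tag{5}
$$
*with polynomials $c_j$ and $c_n\neq0$. For $f\in C_c^\infty(\mathbb R^d)$, the function $w=e^{-u^\delta/\delta}$ is the only distributional solution of (5) such that*

*(i) $w-w_1\in C^n((0,\infty);L^2(\mathbb R^d))$, and*

*(ii) for every $K$ and all sufficiently large $J$, $\|w(\cdot,t)-w_J(\cdot,t)\|_{L^2}=O(t^K)$ as $t\to0^+$.*

We do not claim the order bound of Theorem 1 for this choice of equation.

### 2.3 Equations of order two

Viscous equations in the usual sense have order two. At that order there is exactly one example besides the Cole–Hopf transform. The proof is in Appendix A.4.

**Theorem 3.** *Let $H$ be as in Theorem 1 and $\delta>0$. Then $u^\delta$ satisfies a PDE of order two if and only if either $H$ is a quadratic polynomial, or*
$$
H(p)=\ell(p)+\|B(p-p_0)\|_2
$$
*for an affine function $\ell$, an invertible matrix $B$ and a point $p_0$.*

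## 3 Complex zeros and evolution equations

The results so far leave open the possibility of a nonlocal viscosity, such as a jump operator. We exclude it using the complex zeros of the Laplace transform of the kernel.

### 3.1 A characterization of Gaussians

The following theorem requires no convexity and allows a general reference measure. Its proof is in Appendix A.5.

**Theorem 4.** *Let $\nu$ be a nonzero Borel measure on $\mathbb R^d$ and let $U:\mathbb R^d\to\mathbb R$ be Borel. Assume that $\int e^{-tU}d\nu<\infty$ for all $t>0$, and that $\operatorname{ess\,sup}_\nu\{p\cdot v-U(v)\}<\infty$ for all $p\in\mathbb R^d$. Let $T$ be the set of $t>0$ for which*
$$
Z(p,t)=\int e^{p\cdot v-tU(v)}\,d\nu(v)
$$
*has no zero $p\in\mathbb C^d$. If $T$ has positive Lebesgue measure, or more generally is not a polar subset of $\mathbb C$, then $e^{-tU}\nu/Z(0,t)$ is a possibly degenerate Gaussian measure for every $t>0$.*

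One temperature is not enough. For counting measure on the nonnegative integers and $U(v)=\log v!$, we have $Z(p,1)=\exp(e^p)$. Linear growth of $U$ is not enough either. For Lebesgue measure on $\mathbb R$ and $U(v)=|v|$, the transform $2t/(t^2-p^2)$ never vanishes.

The Laplace transform of an infinitely divisible law has no zeros where it converges absolutely (Sato, 1999, Theorem 25.17). Thus a family that satisfies the two assumptions of Theorem 4 and is not Gaussian at every $t$ is infinitely divisible for at most a polar set of $t$.

### 3.2 Collisions

A complex zero is an oscillating exponential that the kernel erases. The zeros move with time, so the erased oscillation reappears. This gives the next result, proved in Appendix A.6.

**Theorem 5.** *Let $H$ be as in Theorem 1 and not a quadratic polynomial, and let $\delta>0$. Every nonempty open interval in $(0,\infty)$ contains a time $s$ for which there are $f_1,f_2\in\mathcal F$ whose approximations satisfy*
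$$
u_1^\delta(x,s)=u_2^\delta(x,s)\ \text{ for all }x\in\mathbb R^d,\qquad \partial_tu_1^\delta(0,s)\ne\partial_tu_2^\delta(0,s).
$$

Consequently, for such $H$, no equation $\partial_tu^\delta(\cdot,t)=\mathcal N_t[u^\delta(\cdot,t)]$ holds for all $f\in\mathcal F$ on any time interval. This applies to arbitrary maps $\mathcal N_t$, whether or not they are local, monotone or continuous.

## 4 Examples

### 4.1 Quadratic and eikonal Hamiltonians

For $H=\|\cdot\|_2^2/2$, the heat equation gives
$$
\partial_tu^\delta+\frac12\|\nabla u^\delta\|_2^2=\frac\delta2\Big(\Delta u^\delta-\frac dt\Big). \tag{6}
$$
The last term disappears if the kernel is normalized.

For $H=\|\cdot\|_2$, the function $w=S\rho$ is the integral of $\rho$ over the ball of radius $t$ about $x$. The divergence theorem gives $t^{d-1}\partial_t(t^{1-d}\partial_tw)=\Delta w$, a form of the classical Euler–Poisson–Darboux equation. Hence
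$$
(\partial_tu^\delta)^2-\|\nabla u^\delta\|_2^2=\delta\Big(\partial_t^2u^\delta-\Delta u^\delta-\frac{d-1}{t}\,\partial_tu^\delta\Big). \tag{7}
$$
Here the wave operator takes the place of the Laplacian.

### 4.2 Power Hamiltonians

Let $H=\|\cdot\|_\beta^\beta/\beta$ with $\beta>1$. This is semialgebraic for rational $\beta$. For irrational $\beta$ it is not, because the functions $s^{i+j\beta}$ on $(0,\infty)$, for integers $i,j\ge0$, are linearly independent. So a local equation exists exactly when $\beta$ is rational. This includes all four exponents used in the experiments of Tibshirani et al. (2024).

For an explicit case, take $d=1$ and $\beta=4/3$, so that $L(v)=v^4/4$. The Laplace transform of $k^\delta(\cdot,t)$ is $aG(ap)$, where $a=(\delta t^3)^{1/4}$ and $G(z)=\int e^{zv-v^4/4}dv$. Integration by parts gives $G'''=zG$. Therefore
$$
\Big(t\partial_t-\frac34\Big)\Big(t\partial_t-\frac32\Big)\Big(t\partial_t-\frac94\Big)w=\frac{27}{64}\,\delta t^3\,\partial_x^4w.
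$$
At $\delta=0$, equation (4) becomes $(\partial_tu)^3+\frac{27}{64}(\partial_xu)^4=0$. This is equivalent to $\partial_tu+\frac34|\partial_xu|^{4/3}=0$.

The order can be forced to grow exponentially with the dimension. For $\beta=5$, a polynomial vanishing on the graph of $H$ is divisible by $E-\sum_i\pm p_i^5/5$ for each of the $2^d$ choices of signs. By Theorem 1, every PDE for $u^\delta$ then has order at least $2^d$ in time.

## 5 Discussion

For the Hamiltonians and data considered here, two features of the Cole–Hopf transform have different scopes. An exact, linearizable local equation exists for all semialgebraic Hamiltonians and for no others. An evolution of first order in time exists only for quadratic ones.

We have not established stability or a comparison principle for (3), and we do not know its minimal order in general. We also do not know whether the polar exceptional set in Theorem 4 can contain more than one temperature.

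## A Proofs

### A.1 Preliminaries

We have $k^\delta(z,t)=k^1(z/\delta,t/\delta)$, and $\mathcal F$ is invariant under $f\mapsto f(\delta\,\cdot)/\delta$. We therefore take $\delta=1$ in all proofs and write $k=k^1$. The function $Z(p,t)=\int e^{p\cdot v-tL(v)}dv$ is holomorphic for $p\in\mathbb C^d$ and $\operatorname{Re}t>0$. We will use
$$
\hat k(p,t)=\int e^{p\cdot z}k(z,t)\,dz=t^dZ(tp,t),\qquad S[e^{-p\cdot y}](x,t)=e^{-p\cdot x}\hat k(p,t). \tag{8}
$$

Multiplying $\rho\in\mathcal E$ by expanding smooth cutoffs gives functions $\rho_j\in C_c^\infty$. By dominated convergence in (1), every derivative of $S\rho_j$ converges pointwise to that of $S\rho$. So a linear relation among the derivatives of $S\rho$ at a point extends from $C_c^\infty$ to $\mathcal E$.

For real $p$, let $\mathbb E_{p,t}$ denote expectation when $V$ has density proportional to $e^{t(p\cdot v-L(v))}$.

**Lemma 1.** *For every $p\in\mathbb R^d$ and $j\ge0$, we have $\partial_t^j\hat k(p,t)/\hat k(p,t)\to H(p)^j$ as $t\to\infty$. Suppose in addition that $H$ is differentiable at $p$ and at $a$. Fix a coordinate $i$ and put*
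$$
m(t)=\mathbb E_{a,t}V_i,\qquad \Psi(p,t)=\int(v_i-m(t))\,e^{t(p\cdot v-L(v))}dv.
$$
*Then $\partial_t^j\Psi(p,t)/Z(tp,t)\to(\partial_iH(p)-\partial_iH(a))H(p)^j$.*

*Proof.* The function $D(v)=H(p)+L(v)-p\cdot v$ is nonnegative, convex, lower semicontinuous and superlinear. Its zero set is $\partial H(p)\neq\emptyset$. For $\eta>0$, the set $\{D<\eta\}$ has positive volume: take a ball on which $D$ is bounded and contract it toward a zero of $D$. Hence, for any polynomial $g$ in $v$ and $D(v)$, and for $t\ge1$,
$$
\mathbb E_{p,t}\big[|g|\,\mathbf 1\{D>2\eta\}\big]\le\frac{e^{t\eta}e^{-2(t-1)\eta}}{\operatorname{vol}\{D<\eta\}}\int|g|e^{-D}dv\longrightarrow0.
$$
All positive moments of $D(V)$ thus tend to zero. If $H$ is differentiable at $p$, the compact sets $\{D\le2\eta\}$ shrink to $\{\nabla H(p)\}$, so all positive moments of $\|V-\nabla H(p)\|_2$ tend to zero too.

The $j$th derivative of $t\mapsto Z(tp,t)$, divided by $Z(tp,t)$, is $\mathbb E_{p,t}(H(p)-D)^j$. With Leibniz's rule for the factor $t^d$, this proves the first claim.

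Applying the moment limits at $a$ gives $m(t)\to\partial_iH(a)$. Each derivative of $m$ is a polynomial without constant term in the mixed moments of $V_i-\partial_iH(a)$ and $D(V)$, with $D$ taken at $a$, so it tends to zero. Leibniz's rule gives the second claim. ∎

Let $\mathcal P_{r,n}$ be the space of real polynomials in $(p,E)$ of total degree at most $r$ and degree at most $n$ in $E$.

**Lemma 2.** *Let $\Phi$ be real analytic on $\mathbb R^d\times(0,\infty)$. Suppose that for uncountably many $t$ there is a nonzero $A^{(t)}\in\mathcal P_{r,n}$ with $A^{(t)}(p,\partial_t)\Phi(p,t)=0$ for all $p$. Then there is a nonzero $A\in\mathcal P_{r,n}$ such that $A(p,H(p))=0$ at every $p$ for which $\partial_t^j\Phi(p,t)/\Phi(p,t)\to H(p)^j$ as $t\to\infty$, for all $j\le n$.*

*Proof.* Consider the functions $p\mapsto p^\alpha\partial_t^j\Phi(p,t)$ indexed by the monomials of $\mathcal P_{r,n}$. Their Gram determinant in $L^2$ of the unit ball is real analytic in $t$. It has uncountably many zeros, so it vanishes identically. A nonzero $A^{(t)}$ therefore exists for every $t>0$, and its relation extends from the ball to all $p$ by analyticity.

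Scale the coefficients of $A^{(t)}$ to have unit norm, and let $A$ be a subsequential limit as $t\to\infty$. Divide the relation by $\Phi(p,t)$ and pass to the limit. ∎

**Lemma 3.** *If a nonzero polynomial $A$ vanishes on the graph of a continuous function $H:\mathbb R^d\to\mathbb R$, then $H$ is semialgebraic.*

*Proof.* The polynomial $A$ must involve $E$, and we may assume it is squarefree. The product of its leading coefficient and its discriminant, both with respect to $E$, is a nonzero polynomial $g(p)$. The set $\{g\ne0\}$ is dense and has finitely many connected components, each semialgebraic.

On each component, the real roots of $A(p,\cdot)$ are continuous semialgebraic functions that never meet. By continuity, $H$ equals one of them there. The graph of $H$ is the closure of the union of these finitely many graphs. ∎

### A.2 Proof of Theorem 1

Steps 1 and 2 show that (a) implies (b). Step 3 derives (c) and (d). Steps 4 and 5 show that each of these implies (a).

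**Step 1: annihilating the epigraph.** Assume (a). By the Tarski–Seidenberg theorem, the epigraph of $L$ is semialgebraic. Its boundary therefore lies in the zero set of a nonzero polynomial $Q_0$, of some degree $q$. In the half-space $t>0$ of $\mathbb R^{d+2}$, define
$$
C=\{(x,t,s):t>0,\ s\ge tL(x/t)\},\qquad Q(x,t,s)=t^qQ_0(x/t,s/t).
$$
Then $Q$ is homogeneous of degree $q$, and $\mathbf 1_C$ is locally constant where $Q\ne0$.

Put $N=(2q)^{d+1}$ and $\phi_\lambda=\mathbf 1_C|Q|^\lambda$. For real $\lambda>2N$, the function $\phi_\lambda$ is $C^{2N}$. Induction on $|\gamma|\le2N$ gives
$$
\partial^\gamma\phi_\lambda=\phi_\lambda Q^{-|\gamma|}R_\gamma,
$$
where the right side is read as zero on $\{Q=0\}$. Here $R_\gamma$ is a polynomial in $(x,t,s,\lambda)$, homogeneous of degree $|\gamma|(q-1)$ in $(x,t,s)$.

Consider the operators $t^i\partial^\gamma$ with $0\le i\le N$ and $|\gamma|=N+i$. There are at least $(N+1)\binom{N+d+1}{d+1}$ of them. Each maps $\phi_\lambda$ to $\phi_\lambda Q^{-2N}$ times a homogeneous polynomial of degree $(2q-1)N$, with coefficients in $\mathbb R[\lambda]$. Over $\mathbb R(\lambda)$, the space of such polynomials has dimension
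$$
\binom{(2q-1)N+d+1}{d+1}\le(2q)^{d+1}\binom{N+d+1}{d+1}=N\binom{N+d+1}{d+1}.
$$
So a nontrivial combination $P_\lambda$ of these operators annihilates $\phi_\lambda$. After clearing denominators and dividing by a power of $\lambda$, its coefficients are polynomials in $\lambda$, we have $P_0\ne0$, and $P_\lambda\phi_\lambda=0$ for all $\lambda>2N$.

For a test function $\varphi$ supported in $\{t>0\}$, the integral $\int\phi_\lambda P_\lambda^*\varphi$ is holomorphic on $\operatorname{Re}\lambda>0$, where $*$ denotes the formal transpose. It vanishes for $\lambda>2N$ and hence identically. Letting $\lambda\to0^+$ gives $P_0\mathbf 1_C=0$ as a distribution on $\{t>0\}$.

**Step 2: obtaining (3).** We have $k(x,t)=\int\mathbf 1_C(x,t,s)e^{-s}ds$. On $C$, the variable $s$ is bounded below when $(x,t)$ ranges over a compact set. We may therefore test $P_0\mathbf 1_C=0$ against $\varphi(x,t)e^{-s}$, by cutting off large $s$ and taking a limit. This gives $Pk=0$, where $P$ is obtained from $P_0$ by replacing $\partial_s$ with $1$.

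The constraint $|\gamma|=N+i$ determines the power of $\partial_s$ from the other exponents. No terms cancel, so $P\ne0$. Its order is at most $2N$.

The coefficients of $P$ are polynomials in $t$ alone, so $P$ commutes with convolution in $x$. Thus $PS\rho=0$ for $\rho\in C_c^\infty$, and then for $\rho\in\mathcal E$. Dividing by the highest power of $t$ puts this in the form (3), with $A_0\ne0$. By (8),
$$
\sum_it^{-i}A_i(p,\partial_t)\hat k(p,t)=0.
$$
Divide by $\hat k$ and let $t\to\infty$. Lemma 1 gives $A_0(p,H(p))=0$. Rescaling gives (3) for every $\delta$, with the same polynomials.

**Step 3: (b) implies (c) and (d).** Let $P$ be the operator in (3), of order $r$. Its principal part is nonzero for all but finitely many $t$. Fix such a time and any $x$. The $r$-jets of solutions lie in a hyperplane. The substitution $w=e^{-u}$ induces a diffeomorphism from the space of jets onto the jets with positive value, so (c) holds.

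For $R\ge r$, the equations $\partial^\gamma Pw(x,t)=0$ with $|\gamma|\le R-r$ are linearly independent, because their principal symbols are. So the $R$-jets of solutions lie in a subspace of dimension
$$
\binom{R+d+1}{d+1}-\binom{R-r+d+1}{d+1}=O(R^d).
$$
By (2), the $R$-jet of $y_i^\delta$ is a smooth function of two such jets. The full jet space has dimension of order $R^{d+1}$. For large $R$, the jets of $y_i^\delta$ thus lie in a set of measure zero. This proves (d), for every coordinate.

**Step 4: (c) implies (a).** Let $(x,t)$ be a point at which the jets $J^{r,n}u^\delta$ have empty interior. The jets of $S[e^{-f}]$ then have empty interior too.

It follows that the linear map $\varphi\mapsto J^{r,n}S\varphi(x,t)$ on $C_c^\infty$ is not surjective. Otherwise it would be surjective on a finite-dimensional subspace, and the data $f=-\log(1+\varphi)$, for small $\varphi$ in that subspace, would give an open set of jets. Hence there is a nonzero $A^{(t)}\in\mathcal P_{r,n}$ with
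$$
A^{(t)}(-\nabla,\partial_t)S\varphi(x,t)=0 \tag{9}
$$
for all $\varphi\in C_c^\infty$, and so for all $\varphi\in\mathcal E$.

Taking $\varphi=e^{-p\cdot y}$ gives $A^{(t)}(p,\partial_t)\hat k(p,t)=0$. By Lemmas 1 and 2, a nonzero $A\in\mathcal P_{r,n}$ vanishes on the graph of $H$. This proves the last assertion of the theorem, and Lemma 3 gives (a).

**Step 5: (d) implies (a).** Suppose that the jets $J^{r,n}y_i^\delta$ have empty interior at $(x,t)$. Let $a$ be a point of differentiability of $H$ and put $\rho_0=e^{-a\cdot y}$. For the data $f(y)=a\cdot y$ we have $y_i^\delta=x_i-tm(t)$, with $m$ as in Lemma 1. By (1), the derivative of $S[y_i\rho]/S\rho$ at $\rho_0$ in the direction $\varphi\in C_c^\infty$ is
$$
-\frac{t^{d+1}}{S\rho_0(x,t)}\,\mathcal T\varphi(x,t),\qquad \mathcal T\varphi(x,t)=\int(v_i-m(t))\,\varphi(x-tv)\,e^{-tL(v)}dv.
$$
The prefactor is smooth and nonvanishing, so multiplication by it is invertible on jets. For small $\varphi$ in a finite-dimensional subspace of $C_c^\infty$, we have $-\log(\rho_0+\varphi)\in\mathcal F$. By the submersion theorem, $\varphi\mapsto J^{r,n}\mathcal T\varphi(x,t)$ is therefore not surjective.

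We obtain a linear relation as in Step 4, and it extends to $\varphi=e^{-p\cdot y}$ by the same cutoff argument. This gives a nonzero $A^{(t)}\in\mathcal P_{r,n}$ with $A^{(t)}(p,\partial_t)\Psi(p,t)=0$. By Lemmas 1 and 2, there is a nonzero polynomial $B_a$ such that $B_a(p,H(p))=0$ whenever $H$ is differentiable at $p$ and $\partial_iH(p)\ne\partial_iH(a)$.

Since $H$ is not affine in the $i$th direction, it has points of differentiability $a,b$ with $\partial_iH(a)\ne\partial_iH(b)$. The product $B_aB_b$ vanishes at $(p,H(p))$ for almost every $p$, and hence for every $p$. Lemma 3 gives (a). ∎

### A.3 Proof of Theorem 2

Let $\mathcal D$ be the algebra of differential operators with complex polynomial coefficients in $z\in\mathbb C^{d+2}$. We use the following published facts.

1. For each nonzero polynomial $Q$, there are $B\in\mathcal D[\lambda]$ and a nonzero polynomial $b$ with $B(\lambda)Q^{\lambda+1}=b(\lambda)Q^\lambda$ (Bernstein, 1972).
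2. The $\mathcal D$-module $\mathbb C[z,Q^{-1}]$ is regular holonomic. Submodules, quotients and extensions of regular holonomic modules are regular holonomic. On a nonempty Zariski open set, such a module is a vector bundle with a flat connection whose restriction to each smooth algebraic curve has regular singularities, including at infinity (Hotta et al., 2008, Chapters 5 and 6).
3. If the Euler operator $z\cdot\nabla_z$ acts locally finitely on a regular holonomic module, then the Fourier transform of that module is regular holonomic (Brylinski, 1986, Théorème 7.24).

**Step 1: regularity of $\mathcal D\mathbf 1_C$.** Take $C$ from Appendix A.2, write $z=(x,t,s)$, and replace $Q$ by $t^2Q^2$. Then $Q\ge0$, and it vanishes on the whole boundary of $C$.

By Fact 1, the distributions $\phi_\lambda=\mathbf 1_CQ^\lambda$ on $\mathbb R^{d+2}$ extend meromorphically to all $\lambda$, with poles of order at most $M=\deg b$. At $\lambda=0$ the extension is holomorphic with value $\mathbf 1_C$, since this is its limit from the right.

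Send $R(z,\lambda)Q^{\lambda-j}$ to the terms of degree at most zero in the Laurent series of $R\phi_{\lambda-j}$ at $\lambda=0$. The formal rules for multiplication and differentiation hold for $\phi_\lambda$ when $\operatorname{Re}\lambda$ is large, and hence for all $\lambda$. So this defines a $\mathcal D$-linear map on
$$
\mathbb C[z,Q^{-1},\lambda]\,Q^\lambda\big/\big(\lambda^{M+1}\big).
$$
This module is an iterated extension of copies of $\mathbb C[z,Q^{-1}]$. The image of $Q^\lambda$ generates a module isomorphic to $\mathcal D\mathbf 1_C$. By Fact 2, $\mathcal D\mathbf 1_C$ is regular holonomic.

**Step 2: the form of the equation.** On the open cone where $\sigma>0$ and $E>\sigma H(p/\sigma)$, define
$$
\chi(p,E,\sigma)=\int_Ce^{p\cdot x-Et-\sigma s}\,dx\,dt\,ds.
$$
Because $C$ is a cone, the Euler operator acts locally finitely on $\mathcal D\mathbf 1_C$. By Fact 3, $\chi$ generates a regular holonomic module.

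Let $m$ be minimal such that there is a relation $\partial_E^m\chi+\sum_{j<m}b_j\partial_E^j\chi=0$ with rational coefficients. The relation is unique, so the $b_j$ are real. On a generic line with $(p,\sigma)$ fixed, the sections $\chi,\dots,\partial_E^{m-1}\chi$ form a basis of a subconnection, which has regular singularities by Fact 2. Fuchs' criterion gives $b_j=O(E^{j-m})$ as $E\to\infty$.

Fix a generic $\sigma>0$, rescale it to $1$ by homogeneity, and clear denominators. We obtain polynomials $a_j$, with $a_m\neq0$, such that
$$
\sum_{j\le m}a_j(p,E)\,\partial_E^j\chi(p,E,1)=0,\qquad \deg_Ea_j\le n-m+j,\qquad n=\deg_Ea_m.
$$
Now $\chi(p,E,1)$ is the space-time Laplace transform of $k$, extended by zero to $t<0$. Injectivity of that transform gives
$$
\sum_ja_j(-\nabla,\partial_t)\big[(-t)^jk\big]=0.
$$
Multiply by $t^{n-m}$ on $\{t>0\}$. The operator $t^{n-m}\partial_t^i\,t^j$ equals $t^{n-m+j-i}$ times a monic polynomial of degree $i$ in $t\partial_t$. The degree bounds make every such power of $t$ nonnegative, and they allow $i=n$ only when $j=m$. The equation thus has the form (5). Step 2 of Appendix A.2 converts it into (3).

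**Step 3: the initial condition.** Let $f\in C_c^\infty$, so that $\rho-1\in C_c^\infty$. Condition (i) for $w=S\rho$ follows by differentiating
$$
w-w_1=t^d\int\big(\rho(\cdot-tv)-\rho\big)e^{-tL(v)}dv
$$
in $L^2$. A continuous semialgebraic function on $\mathbb R^d$ has polynomial growth, so $H(p)\le c_1(1+\|p\|_2^\beta)$ for some $\beta>1$. Hence $L(v)\ge c_2\|v\|_2^{\beta/(\beta-1)}-c_1$ with $c_2>0$. Taylor's formula in $L^2$ gives
$$
\|w-w_J\|_{L^2}\le C_J\,t^{d+J}\int\|v\|_2^J\,e^{-tL(v)}dv=O\big(t^{(d+J)/\beta}\big).
$$
This proves (ii).

**Step 4: uniqueness.** The difference of two solutions satisfying (i) and (ii) lies in $C^n((0,\infty);L^2)$ and has norm $O(t^K)$ for every $K$. Let $W$ be its spatial Fourier transform, restricted to the set where $\|\xi\|_2\le R$ and $|c_n(i\xi)|\ge1/R$.

In the variable $\tau=\log t$, the function $W$ solves a monic linear ODE of order $n$ in $L^2$, whose coefficients are bounded on each half-line $\tau\le\tau_0$. On an interval of length one, we have the interpolation inequalities
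$$
\sup\|W^{(j)}\|\le\eta\sup\|W^{(n)}\|+C_\eta\sup\|W\|,\qquad j<n,\ \eta>0.
$$
For small $\eta$, these and the ODE bound each $\sup\|W^{(j)}\|$ by a constant times $\sup\|W\|$. Gronwall's inequality then gives a constant $C'$ such that
$$
\|W(\tau_0)\|\le C'e^{C'(\tau_0-\tau)}\sup_{[\tau-1,\tau]}\|W\|\qquad\text{for all }\tau\le\tau_0.
$$
The right side tends to zero as $\tau\to-\infty$, so $W=0$. As $R\to\infty$, the frequency sets exhaust $\mathbb R^d$ up to a null set. ∎

### A.4 Proof of Theorem 3

Three changes of $H$ preserve the existence of a PDE of order two, since each acts on jets by an affine bijection:

- Adding $b\cdot p+h_0$ replaces $u^\delta(x,t)$ by $u^\delta(x-tb,t)-th_0$.
- Translating the argument adds linear functions to the data and to $u^\delta$.
- An invertible linear change of $p$ changes $x$ linearly and adds a constant to $u^\delta$.

Sufficiency therefore follows from (6) and (7).

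**Step 1: reduction to a quadric.** Suppose that a PDE of order two holds. By Theorem 1, a nonzero polynomial of degree at most two vanishes on the graph of $H$.

If it has no $E^2$ term, then $\ell H=\pi$ for a nonzero affine function $\ell$ and a polynomial $\pi$ of degree at most two. If $\ell$ were nonconstant, it would divide $\pi$, and $H$ would be affine. So $\ell$ is constant and $H$ is quadratic.

Otherwise, completing the square gives $(H-\ell)^2=c^2+\|B(p-p_0)\|_2^2$, with $\ell$ affine and $c\ge0$. The matrix $B$ is invertible, since $H-\ell$ is constant along its kernel. Continuity, convexity and the exclusion of affine functions force $H-\ell$ to be the nonnegative square root. After the changes above, it remains to exclude $H(p)=(c^2+\|p\|_2^2)^{1/2}$ with $c>0$.

**Step 2: excluding $c>0$.** Here $k=e^{c\omega}$ on $\|x\|_2<t$, where $\omega=(t^2-\|x\|_2^2)^{1/2}$. Fix a time at which (9) holds. Write its operator as $P=P_2+P_1+P_0$, with $P_j$ homogeneous of order $j$ in $(\nabla,\partial_t)$. Varying $\varphi\in C_c^\infty$ in (9) gives, for $\|x\|_2<t$,
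$$
0=e^{-c\omega}Pe^{c\omega}=\Big[\frac{c^2P_2(-x,t)}{\omega^2}+P_0\Big]+c\,\big[P_2\omega+P_1\omega\big].
$$
The first bracket is a rational function of $x$, and the second is $\omega$ times a rational function. Since $\omega$ is not rational, both brackets vanish.

The first gives $P_2=\kappa(\partial_t^2-\Delta)$ and $P_0=-\kappa c^2$ for some $\kappa$. Since $(\partial_t^2-\Delta)\omega=d/\omega$, the second gives $P_1=-\kappa(d/t)\partial_t$. We have $\kappa\ne0$ because $P\ne0$.

Now take $\varphi=1$ in (9). The function $g(t)=\hat k(0,t)$ satisfies $g''-(d/t)g'-c^2g=0$ at uncountably many times, and hence at all times by analyticity. But $g(t)=t^dg_0(t)$ with $g_0$ entire and $g_0(0)>0$. The left side is therefore $-d\,g_0(0)t^{d-2}+O(t^{d-1})$ as $t\to0^+$, a contradiction. ∎

### A.5 Proof of Theorem 4

Let $\Pi=\{t\in\mathbb C:\operatorname{Re}t>0\}$. For $e\in\mathbb R^d$, define
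$$
z(p,t)=Z(pe,t),\qquad h(a)=\operatorname{ess\,sup}_\nu\{a\,e\cdot v-U(v)\}.
$$
The function $h$ is finite and convex on $\mathbb R$. For real $p$ and $t>0$,
$$
z(p,t)\le\exp\Big(\frac t2\,h\Big(\frac{2p}{t}\Big)\Big)Z(0,t/2). \tag{10}
$$
As $e$ is arbitrary, $Z$ is holomorphic on $\mathbb C^d\times\Pi$. Also $|z(p,t)|\le z(\operatorname{Re}p,\operatorname{Re}t)$.

**Step 1: there are no zeros at complex temperatures.** The set $\Pi_0=\{t\in\Pi:Z(0,t)\ne0\}$ has discrete complement in $\Pi$. It is therefore connected, and it contains $(0,\infty)$. For $t\in\Pi_0$ and $p$ near zero, write
$$
\frac{\partial_pz(p,t)}{z(p,t)}=\sum_{n\ge0}c_n(t)p^n.
$$
The $c_n$ are holomorphic on $\Pi_0$. By Cauchy's estimates, the subharmonic functions $n^{-1}\log|c_n|$ are locally uniformly bounded above. Let $\phi$ be their pointwise upper limit. The series has infinite radius of convergence exactly when $z(\cdot,t)$ has no zeros, so $\phi=-\infty$ on $T$.

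The upper semicontinuous regularization $\phi^*\geq\phi$ of such an upper limit is subharmonic and equals $\phi$ outside a polar set. Moreover, a subharmonic function on a domain that equals $-\infty$ on a nonpolar set is identically $-\infty$ (Ransford, 1995, Sections 3.4 and 3.5). Hence $\phi\equiv-\infty$, and $z(\cdot,t)$ has no zeros for any $t\in\Pi_0$.

Suppose that $t_0\in\Pi\setminus\Pi_0$. By Hurwitz's theorem, $z(\cdot,t_0)\equiv0$. This holds for every $e$, so the nonzero finite complex measure $e^{-t_0U}\nu$ has vanishing Fourier transform, which is impossible. Thus $z$ has no zeros on $\mathbb C\times\Pi$.

**Step 2: the zero-temperature limit.** Define
$$
G_n(p,t)=\frac1n\log z(np,nt)\qquad\text{on }\mathbb C\times\Pi,
$$
using the holomorphic branch that is real at real points. At real points, $G_n$ is the logarithm of the $L^n(\nu)$ norm of $\exp(p\,e\cdot v-tU(v))$, so it converges to $th(p/t)$. This convergence is locally uniform, because each $G_n$ is convex there.

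We also have $\operatorname{Re}G_n(p,t)\le G_n(\operatorname{Re}p,\operatorname{Re}t)$. The real parts are thus locally uniformly bounded above, and $G_n(0,1)$ is bounded. By the Borel–Carathéodory and Montel theorems, a subsequence converges locally uniformly to a holomorphic function $G$.

Consequently, $h$ extends to the entire function $G(\cdot,1)$. By the identity theorem, $G(p,t)=th(p/t)$ throughout $\mathbb C\times\Pi$. In the limit,
$$
\operatorname{Re}\big[t\,h(p/t)\big]\le(\operatorname{Re}t)\,h\Big(\frac{\operatorname{Re}p}{\operatorname{Re}t}\Big). \tag{11}
$$

**Step 3: $h$ has degree at most two.** Let $\zeta=a+ib$ with $b\ne0$. Apply (11) with $t=1+ia/b$ and $p=t\zeta$. Then $\operatorname{Re}p=0$, so
$$
\operatorname{Re}h(\zeta)-\frac ab\operatorname{Im}h(\zeta)\le h(0).
$$
It follows that for each real $c>h(0)$, all solutions of $h(\zeta)=c$ are real. By convexity there are at most two of them. A transcendental entire function takes every value, with at most one exception, infinitely often (Picard's theorem). Hence $h$ is a polynomial. Choosing $c$ that is not a critical value shows that its degree is at most two.

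**Step 4: conclusion.** Fix $t>0$. By (10) and Step 3, $|z(p,t)|\le\exp(C_t(1+|p|^2))$. The entire function $\log z(\cdot,t)$ has real part bounded above by a quadratic in $|p|$, so it is a polynomial of degree at most two. Thus $e\cdot v$ is Gaussian under the normalized measure $e^{-tU}\nu$. This holds for every direction $e$, which proves the theorem. ∎

### A.6 Proof of Theorem 5

Let $I$ be the given interval. Apply Theorem 4 with $\nu$ equal to Lebesgue measure on $\{L<\infty\}$ and $U=L$ on that set. If $e^{-tL}$ were proportional to a Gaussian density almost everywhere, then $L$ and $H$ would be quadratic. Hence, by (8), $\hat k(p_0,t_0)=0$ for some $t_0\in I$ and $p_0\in\mathbb C^d$.

**Step 1: no zero is stationary.** We claim that for each $p\in\mathbb C^d$,
$$
\frac{\hat k(p,t)}{\hat k(0,t)}=\mathbb E_{0,t}\,e^{tp\cdot V}\longrightarrow1\qquad\text{as }t\to0^+. \tag{12}
$$
Adding a constant to $L$ does not change the ratio, so assume that $\min L=L(v_0)=0$. For $\eta\in(0,1)$, convexity gives $L(v_0+(1-\eta)v)\le(1-\eta)L(v_0+v)$. Hence $Z(0,(1-\eta)t)\le(1-\eta)^{-d}Z(0,t)$. By superlinearity, $\|p\|_2\|v\|_2\le\eta L(v)+C_\eta$. Therefore
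$$
\mathbb E_{0,t}\big|e^{tp\cdot V}-1\big|\le e^{tC_\eta}(1-\eta)^{-d}-1.
$$
Letting $t\to0^+$ and then $\eta\to0^+$ proves (12). By analyticity, $\hat k(p,\cdot)$ cannot vanish on an interval.

**Step 2: a moving zero.** Put $F(\zeta,t)=\hat k(\zeta p_0,t)$. Since $F(0,t)>0$, every zero in $\zeta$ has finite multiplicity. Among all zeros $(\zeta_0,s)\in\mathbb C\times I$, choose one of least multiplicity $m$.

By Rouché's theorem, for real $t$ near $s$ there are exactly $m$ zeros near $\zeta_0$, counted with multiplicity. By minimality they coincide at a single point $\zeta(t)$. This is a simple zero of $\partial_\zeta^{m-1}F$, so it depends analytically on $t$. It is not constant, by Step 1. After moving $s$ slightly and resetting $\zeta_0=\zeta(s)$, we have $\zeta'(s)\ne0$. Implicit differentiation gives
$$
\partial_t\partial_\zeta^{m-1}F(\zeta_0,s)=-\zeta'(s)\,\partial_\zeta^mF(\zeta_0,s)\ne0.
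$$

**Step 3: the data.** Let $\psi(y)=(-p_0\cdot y)^{m-1}e^{-\zeta_0p_0\cdot y}$. By (8),
$$
S\psi(x,t)=\partial_\zeta^{m-1}\big[e^{-\zeta p_0\cdot x}F(\zeta,t)\big]\Big|_{\zeta=\zeta_0}.
$$
Thus $S\psi(\cdot,s)\equiv0$ and $\partial_tS\psi(0,s)\ne0$. Replacing $\psi$ by its real or its imaginary part, we may assume that it is real and still has both properties.

Take $R>\|\zeta_0p_0\|_2$ and set
$$
f_1(y)=-R\sqrt{1+\|y\|_2^2},\qquad f_2=f_1-\log\big(1+\eta\,\psi e^{f_1}\big).
$$
The function $\psi e^{f_1}$ and each of its derivatives are bounded, so $f_1,f_2\in\mathcal F$ for small $\eta>0$. Since $e^{-f_2}=e^{-f_1}+\eta\psi$, the two approximations agree at time $s$, and their time derivatives differ at $(0,s)$. ∎
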